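\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\dv}{\operatorname{div}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{\Large A short proof of exponential decay for a Stokes flow\\
coupled to an Euler--Bernoulli plate}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a three-dimensional Stokes flow in a smooth bounded cavity, coupled to a clamped,
undamped, linear plate which occupies a flat part of the wall and whose displacement has zero mean.
Without rotational inertia, finite energy solutions are known to decay at a uniform exponential
rate. We deduce this from the energy identity and one further exact identity, obtained by testing
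the system with the displacement of the fluid. Once well-posedness is granted, the proof needs no
spectral analysis, no stationary Stokes problem and no small parameter. With rotational inertia,
the same identity recovers the known $O(1/t)$ decay of the energy norm for data in the domain of
the generator.
\end{abstract}

\section*{Introduction}

This note concerns the linear fluid-structure system \eqref{e:model} below, in which the viscosity
of a fluid is the only source of damping for an elastic plate. Our aim is a simpler proof of the
main theorem of Avalos and Bucci \cite[Theorem~1.3]{AB}, restated here as Theorem~\ref{t:main}:
for an Euler--Bernoulli plate, finite energy solutions with mean-zero plate displacement decay at
a uniform exponential rate.

The result is due to Chueshov and Ryzhkova \cite[Theorem~3.3]{CR}, and theirs is the simplest
earlier proof known to us. Let $u$ be the fluid velocity and $w$ the plate displacement. Following
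an idea of Chueshov \cite{C}, they add to the energy a small multiple of $(w_t,w)+(u,N_0w)$, where
$N_0w$ solves the stationary Stokes problem with boundary value $w$. Differentiation produces the
cross terms $(u,N_0w_t)$ and $(\nabla u,\nabla N_0w)$, which have to be estimated through the
mapping properties of $N_0$ and then absorbed. The proof in \cite{AB} uses the same Stokes
extension in the frequency domain. It also requires that the imaginary axis be free of spectrum,
and concludes by the resolvent criterion of Pr\"uss.

We use instead the extension of $w$ that the motion itself supplies. Since $u$ is a solenoidal
extension of $w_t$, the fluid displacement
\[
\xi(t)=\xi_0+\int_0^t u(s)\,ds
\]
is a solenoidal extension of $w(t)$, provided $\xi_0$ is one of $w(0)$. With $\xi$ in place of
$N_0w$ the cross terms need no estimate: the first becomes $\|u\|^2$, which is part of the energy,
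and the second becomes the derivative of $\frac12\|\nabla\xi\|^2$. Only the initial displacement
has to be extended, and we do this by an explicit formula. Apart from the well-posedness theorem,
which defines the solutions, the proof uses Green's formula and elementary inequalities.

Multipliers of this kind are not new. Kukavica and O\.za\'nski \cite[(3.3)]{KO}, building on
\cite{IKLT}, test with the time integral of the fluid velocity plus an extension of the elastic
displacement at a fixed time. Bukal, Kukavica, Li and Muha \cite[(4.7)]{BKLM} do so for a plate.
These works treat small smooth solutions of nonlinear problems with a \emph{damped} structure.
Their extensions are not solenoidal, and their identities retain a pressure term and a viscous
cross term; see \cite[(4.16)]{BKLM}. What we add is the observation that, for the present system,
both terms disappear if $\xi_0$ is solenoidal and the square $\frac12\|\nabla\xi\|^2$ is kept
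whole. The resulting identity bounds the time integral of the energy with no structural damping.
The passage from such a bound to exponential decay is classical and goes back to Datko \cite{D}.

One reason given in \cite{AB} for working in the frequency domain is that the method adapts to the
Kirchhoff plate, for which strong solutions decay at a rational rate \cite{AB2}. The final section,
which is not needed for Theorem~\ref{t:main}, shows that the present method adapts as well.

\section{The model and the main result}

The setting is that of \cite{AB}. The cavity $\cO\subset\mathbb{R}^3$ is a bounded connected open
set with smooth boundary $\partial\cO=\overline S\cup\overline\Omega$, where
$S\cap\Omega=\emptyset$. The plate $\Omega$ is a smoothly bounded open subset of the plane
$\{x_3=0\}$, and the rigid wall $S$ lies in $\{x_3\le0\}$. Thus the outward normal $\nu$ equals
$e_3=(0,0,1)$ on $\Omega$. Given a rotational inertia parameter $\rho\ge0$, the velocity
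$u=(u^1,u^2,u^3)$, pressure $p$ and displacement $w$ satisfy, for $t>0$,
\begin{subequations}\label{e:model}
\begin{align}
&u_t-\Delta u+\nabla p=0,\quad \dv u=0 &&\text{in }\cO,\label{e:fluid}\\
&u=0\ \text{ on }S,\qquad u=(0,0,w_t) &&\text{on }\Omega,\label{e:match}\\
&w_{tt}-\rho\Delta w_{tt}+\Delta^2w=p|_\Omega &&\text{in }\Omega,\label{e:plate}\\
&w=\partial w/\partial n=0 &&\text{on }\partial\Omega.
\end{align}
\end{subequations}
All functions are taken real; complex solutions split into real and imaginary parts. The
subscripts $\cO$ and $\Omega$ denote $L^2$ inner products and norms.

The finite energy space $\bH_\rho$ consists of the triples
$[f,h_0,h_1]\in\mathbf{L}^2(\cO)\times H_0^2(\Omega)\times L^2(\Omega)$ such that
\[
\dv f=0,\qquad f\cdot\nu|_S=0,\qquad f\cdot\nu|_\Omega=h_1,\qquad
\int_\Omega h_0=\int_\Omega h_1=0,
\]
and $h_1\in H_0^1(\Omega)$ if $\rho>0$. Its norm is given by
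\[
\|[f,h_0,h_1]\|_{\bH_\rho}^2=\|f\|_\cO^2+\|\Delta h_0\|_\Omega^2+\|h_1\|_\Omega^2
+\rho\|\nabla h_1\|_\Omega^2 .
\]
As in \cite{AB}, finite energy solutions are the trajectories of the following semigroup. We quote
the result of Avalos and Clark in the form recorded in \cite[Section~1]{AB}. For $\rho=0$,
well-posedness was first proved in \cite{CR}.

\begin{theorem}[Well-posedness \cite{AC}]\label{t:well}
System \eqref{e:model} generates a $C_0$-semigroup of contractions $e^{A_\rho t}$ on $\bH_\rho$.
If $y_0$ belongs to the dense subspace $\cD(A_\rho)$, then
$y(t)=[u(t),w(t),w_t(t)]=e^{A_\rho t}y_0$ belongs to $C^1([0,\infty);\bH_\rho)$ and satisfies
\eqref{e:model} at every $t\ge0$, with
\[
u(t)\in\bH^2(\cO),\qquad p(t)\in H^1(\cO),\qquad w_t(t)\in H_0^2(\Omega).
\]
\end{theorem}

This statement carries no information about decay. The result to be proved is the following.

\begin{theorem}[Exponential decay \cite{CR,AB}]\label{t:main}
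Let $\rho=0$. There are $M\ge1$ and $\omega>0$ such that, for all initial data
$[u_0,w_0,w_1]\in\bH_0$, the solution of \eqref{e:model} satisfies
\[
\|[u(t),w(t),w_t(t)]\|_{\bH_0}\le Me^{-\omega t}\,\|[u_0,w_0,w_1]\|_{\bH_0},\qquad t\ge0 .
\]
\end{theorem}

The proof gives $M=2$ and $\omega=(\ln2)/(8\kappa+4L)$, where $\kappa$ and $L$ are the geometric
constants in \eqref{e:poincare} and Proposition~\ref{p:ext}.

\section{Exponential stability}

Our test functions lie in the space
\[
W=\big\{\phi\in\bH^1(\cO):\ \dv\phi=0,\ \ \phi|_S=0,\ \
\phi|_\Omega=(0,0,b)\text{ with }b\in H_0^2(\Omega)\big\},
\]
and we say that such a $\phi$ \emph{extends} $b$. By the Poincar\'e and trace inequalities there
is $\kappa>0$ such that
\begin{equation}\label{e:poincare}
\|\phi\|_\cO^2+\|b\|_\Omega^2\le\kappa\|\nabla\phi\|_\cO^2
\qquad\text{whenever $\phi\in W$ extends $b$.}
\end{equation}

\subsection{Preliminary step: extending the initial displacement}

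\begin{proposition}\label{p:ext}
There is $L>0$ such that every $b\in H_0^2(\Omega)$ with $\int_\Omega b=0$ has an extension
$\phi\in W$ with $\|\nabla\phi\|_\cO^2\le L\|\Delta b\|_\Omega^2$.
\end{proposition}

This is a weak form of a textbook fact: on a bounded connected Lipschitz domain, boundary data in
$\bH^{1/2}$ with zero flux have solenoidal $\bH^1$ extensions, with control of the norm
\cite[Chapter~I, Lemma~2.2]{GR}. A reader who accepts it may go on to Section~\ref{s:proof}. We
include a direct proof, a version of the usual construction for the Poincar\'e lemma with compact
supports, to show that no elliptic theory is concealed here.

\begin{proof}
Since $\partial\cO$ is smooth and $\nu=e_3$ on the compact set $\overline\Omega$, there is $d>0$
with $\overline\Omega\times[-d,0)\subset\cO$. Extend $b$ by zero to the plane, and take a smooth
$\chi$ with $\chi(s)=0$ for $s\le-d$ and $\chi(s)=1$ for $s\ge-d/2$. The field
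$\chi(x_3)b(x_1,x_2)e_3$ has the required boundary values. Its divergence
$g=\chi'b\in H^1(\mathbb{R}^3)$ has integral zero and is supported in the compact set
$Q=\overline\Omega\times[-d,-d/2]\subset\cO$. It remains to subtract a field with divergence $g$
and compact support in $\cO$.

Cover $Q$ by finitely many closed balls in $\cO$, and join a fixed point $a\in\cO$ to their centres
by polygonal paths in $\cO$. For $z\in Q$, add a radial segment in the first ball that contains
$z$. This gives paths $\gamma_z:[0,1]\to\cO$ from $a$ to $z$, measurable in $z$, with length at
most $\ell$ and distance at least $2r$ from $\partial\cO$, for some fixed $\ell,r>0$.

Choose $\zeta\in C_c^\infty(B_r(0))$ equal to $1$ near $0$, and put
$\Gamma(x)=\zeta(x)\,x/(4\pi|x|^3)$. Then $\Gamma$ is integrable and $\dv\Gamma=\delta_0-\eta$ with
$\eta\in C_c^\infty(B_r(0))$. Define
\[
v(x)=(\Gamma*g)(x)-\int_Q g(z)\int_0^1\eta\big(x-\gamma_z(s)\big)\,\gamma_z'(s)\,ds\,dz .
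\]
The inner integral has divergence $\eta(x-a)-\eta(x-z)$. Since $\int g=0$, it follows that
$\dv v=(g-\eta*g)+\eta*g=g$. The support of $v$ is a compact subset of $\cO$, and Minkowski's
inequality gives
\[
\|v\|_{H^1}\le\|\Gamma\|_{L^1}\|g\|_{H^1}+\ell\,\|\eta\|_{H^1}\|g\|_{L^1}
\le C\|b\|_{H^1(\Omega)}\le C'\|\Delta b\|_\Omega .
\]
Hence $\phi=\chi b\,e_3-v$ has the required properties.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}\label{s:proof}

Let $y_0=[u_0,w_0,w_1]\in\cD(A_0)$, let $y=[u,w,w_t]$ be the corresponding solution, and set
\[
K=\|u\|_\cO^2+\|w_t\|_\Omega^2,\qquad E=\|y\|_{\bH_0}^2=K+\|\Delta w\|_\Omega^2 .
\]

\medskip\noindent
\emph{Step 1. (The energy identity)}
On $\Omega$ we have $u^1=u^2=0$, and so $\partial_3u^3=-\partial_1u^1-\partial_2u^2=0$ there. If
$\phi\in W$ extends $b$, then \eqref{e:fluid} and Green's formula therefore give
$(u_t,\phi)_\cO+(\nabla u,\nabla\phi)_\cO=-(p,b)_\Omega$. Adding \eqref{e:plate} tested with $b$,
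we obtain the usual variational form of the system:
\begin{equation}\label{e:weak}
(u_t,\phi)_\cO+(w_{tt},b)_\Omega+(\nabla u,\nabla\phi)_\cO+(\Delta w,\Delta b)_\Omega=0 .
\end{equation}
The field $u(t)\in W$ extends $w_t(t)$. Taking $\phi=u$ in \eqref{e:weak} and \eqref{e:poincare}
yields
\begin{equation}\label{e:energy}
E'=-2\|\nabla u\|_\cO^2,\qquad K\le\kappa\|\nabla u\|_\cO^2 .
\end{equation}
Applied to the difference of two time translates of $y$, the first relation reads
$\|\nabla(u(t)-u(s))\|_\cO^2=-(y'(t)-y'(s),y(t)-y(s))_{\bH_0}$. In particular, $u$ is continuous
in time with values in $\bH^1(\cO)$.

\medskip\noindent
\emph{Step 2. (Testing with the fluid displacement)}
Let $\xi_0$ be the extension of $w_0$ given by Proposition~\ref{p:ext}, and put
\[
\xi(t)=\xi_0+\int_0^tu(s)\,ds .
\]
Then $\xi_t=u$, and by \eqref{e:match} the field $\xi(t)$ belongs to $W$ and extends $w(t)$. With
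$\phi=\xi$ and $b=w$, equation \eqref{e:weak} becomes
\begin{equation}\label{e:key}
\frac{d}{dt}\Big[(u,\xi)_\cO+(w_t,w)_\Omega+\tfrac12\|\nabla\xi\|_\cO^2\Big]
=K-\|\Delta w\|_\Omega^2=2K-E .
\end{equation}

\medskip\noindent
\emph{Step 3. (Conclusion)}
Let $F$ be the sum of $\kappa E$ and the bracket in \eqref{e:key}. By \eqref{e:energy} and
\eqref{e:key},
\[
F'=-2\kappa\|\nabla u\|_\cO^2+2K-E\le-E .
\]
The Cauchy--Schwarz inequality and \eqref{e:poincare} give
\[
|(u,\xi)_\cO+(w_t,w)_\Omega|\le\sqrt{\kappa E}\,\|\nabla\xi\|_\cO
\le\tfrac{\kappa}{2}E+\tfrac12\|\nabla\xi\|_\cO^2 ,
\]
so that $0\le F\le2\kappa E+\|\nabla\xi\|_\cO^2$. As $E$ is nonincreasing, for every $T>0$ we get
\begin{equation}\label{e:integral}
T\,E(T)\le\int_0^TE\,dt\le F(0)-F(T)\le(2\kappa+L)\,E(0).
\end{equation}
Take $T=4(2\kappa+L)$. By the density of $\cD(A_0)$, \eqref{e:integral} gives
$\|e^{A_0T}\|\le\frac12$ on all of $\bH_0$. The semigroup is contractive, so
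\[
\|e^{A_0t}\|\le2^{-\lfloor t/T\rfloor}\le2\,e^{-(\ln2)\,t/T},\qquad t\ge0 .
\]
This proves Theorem~\ref{t:main}.\qed

\begin{remark}
The smoothness of $\partial\cO$ was used only for well-posedness, for \eqref{e:weak} and in the
direct proof of Proposition~\ref{p:ext}. For a Lipschitz cavity such as a box, the proposition
follows from the result of \cite{GR} quoted above. The argument then applies unchanged to any
$C_0$-semigroup on $\bH_0$ whose $C^1$ trajectories $[u,w,w_t]$ satisfy \eqref{e:weak}, with
$u(t)\in W$ extending $w_t(t)$.
\end{remark}

\section{The Kirchhoff plate: rational decay from the same identity}

When $\rho>0$, the dissipation no longer dominates the kinetic energy. The following estimate was
proved in \cite[Theorem~1.3]{AB2} by spectral analysis and the resolvent criterion of Borichev and
Tomilov, and doubt is expressed in \cite[Section~1.2]{AB2} that a proof in the time domain is
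feasible. It follows from \eqref{e:key} and one interpolation inequality.

\begin{theorem}[Rational decay \cite{AB2}]
Let $\rho>0$. There is $C>0$ such that
\[
\|e^{A_\rho t}y_0\|_{\bH_\rho}\le\frac Ct\,\|y_0\|_{\cD(A_\rho)}
\qquad\text{for all $y_0\in\cD(A_\rho)$ and $t>0$,}
\]
where $\|\cdot\|_{\cD(A_\rho)}$ is the graph norm.
\end{theorem}

\begin{proof}
Let $N=\|y_0\|_{\cD(A_\rho)}$. The graph norm does not increase along the solution $y$, and $w_t$
is the second component of $A_\rho y$. Hence $E=\|y\|_{\bH_\rho}^2\le N^2$ and
$\|\Delta w_t\|_\Omega\le N$ at all times. The constants below depend only on $\rho$ and the
geometry.

Repeat Section~\ref{s:proof}, adding $\rho(\nabla w_{tt},\nabla b)_\Omega$ to the left side of
\eqref{e:weak}, $\rho\|\nabla w_t\|_\Omega^2$ to $K$, and $\rho(\nabla w_t,\nabla w)_\Omega$ to the
bracket in \eqref{e:key}. The identities $E'=-2\|\nabla u\|_\cO^2$ and \eqref{e:key} persist, and
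now $F'\le-E+2\rho\|\nabla w_t\|_\Omega^2$. The new term in $F$ is at most $CE$ in absolute value.
In place of \eqref{e:integral} we thus have
\begin{equation}\label{e:kirchhoff}
T\,E(T)\le C_1E(0)+2\rho\int_0^T\|\nabla w_t\|_\Omega^2\,dt .
\end{equation}
The interpolation inequality $\|h\|_{H^1}\le C\|h\|_{H^{1/2}}^{2/3}\|h\|_{H^2}^{1/3}$ on $\Omega$,
the trace bound $\|w_t\|_{H^{1/2}(\Omega)}\le C\|\nabla u\|_\cO$ and Young's inequality give
\[
2\rho\|\nabla w_t\|_\Omega^2\le C\|\nabla u\|_\cO^{4/3}N^{2/3}
\le\frac T8\|\nabla u\|_\cO^2+\frac{C_2N^2}{T^2}.
\]
Insert this in \eqref{e:kirchhoff} and use $\int_0^T\|\nabla u\|_\cO^2\,dt\le\frac12E(0)$. For
$T\ge T_0:=16C_1$ we find
\[
E(T)\le\tfrac18E(0)+C_2N^2T^{-2}.
\]
Now apply this inequality to the solution with initial data $y(T)$. In terms of $f(t)=t^2E(t)$, it
says that
\[
f(2T)\le\tfrac12f(T)+4C_2N^2,\qquad T\ge T_0 .
\]
Since $f\le4T_0^2N^2$ on $[0,2T_0]$, induction over the intervals $[2^kT_0,2^{k+1}T_0]$ gives
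$f(t)\le\max\{4T_0^2,8C_2\}\,N^2$ for all $t\ge0$, which is the assertion.
\end{proof}

\end{document}
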